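# The Price of Auditing a Shortlist: Tight Call Complexity for Graph-Induced Post-Screening

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shortlist makes graph intervention affordable, but it can exclude the edits that matter. We determine how many simulator calls are needed to bound the resulting loss when the objective is a sum of clique interactions of fixed order $d$. The answer depends on whether the bound may ever be wrong. If it may not, querying selected cliques and charging for the rest is optimal for every interaction graph and every coefficient envelope, up to logarithmic factors in calls and a constant factor in tolerance. If a small failure probability is allowed, auditing can be much cheaper. With $M$ candidates, deployment budget $k$, bag load $\eta\ge k$, bounded coefficients and tolerance $\varepsilon k^d$, the worst-case cost for every $d\ge2$ is

$$\widetilde\Theta\Big(\frac{M\eta^{d-1}}{k^d}\,\min\{\varepsilon^{-4},\;k\varepsilon^{-2},\;k^d\}\Big).$$

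A non-adaptive random audit pool attains this rate. The lower bounds allow adaptive queries, exact real answers and unlimited computation. They also show that, at small tolerance, finding a good deployment costs nearly as much as recovering the whole model.

## 1 INTRODUCTION

An optimizer confined to a shortlist learns nothing about the candidates outside it. Anonymous (2027) proposed to audit such shortlists using graph structure. In that framework, edits interact only when they form a clique in an overlap graph, and the load of a tree decomposition bounds the number of cliques. One query per clique recovers the model, and no fewer suffice for recovery. An audit, however, needs only one number: the value lost by screening. A single call also mixes many coefficients, so adaptive group tests might locate a missed opportunity quickly. What does an audit really cost?

We answer with matching upper and lower bounds. The auditor knows the interaction graph, the objective on the shortlist, and a bound on each unknown coefficient. It must return an upper bound on the screening loss that is tight to a given tolerance.

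Three questions arise. Can a better query design give a cheaper certificate? Does a small chance of error reduce the cost? Can adaptivity reduce it further? **First**, we show that any certificate that is never wrong can be replaced by a list of retained cliques of nearly the same size. **Next**, we show that a random sample of the library preserves the constrained optimum, even when deployments are a vanishing fraction of the library. **Finally**, we hide a valuable group of edits so that no adaptive strategy detects it much sooner than sampling does. The contributions are:

1. **Optimal sure certificates on every graph.** Their cost is a combinatorial thinning number of the graph and the envelope (Theorem 1).
2. **The complexity of randomized auditing.** For $k\le\eta$ we determine the dependence on library size, bag load, budget and tolerance at every order $d\ge2$ (Theorem 2).
3. **Deployment versus recovery.** The same lower bound applies to finding a near-optimal deployment. Under the hypotheses of Theorem 2, regret below $k^{(d+1)/2}$ costs as much as full recovery, up to logarithms (Corollary 3).

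## 2 Related Work

**Graph-induced post-screening.** The clique model, bag load, audit pools and the omitted-clique tail come from Anonymous (2027). The upper bound in Theorem 1 is essentially Proposition 6 of that paper. Its lower bound, Proposition 2, counts dimensions and applies to coefficient recovery. It does not constrain auditing or deployment.

**Sampling dense optimization problems.** Our coefficient scaling follows the smooth polynomials of Arora, Karger and Karpinski (1999). Alon et al. (2003) estimate dense constraint problems from about $\varepsilon^{-4}$ sampled variables. This was recently improved to $O(\varepsilon^{-2})$ for Max-Cut (Bender and Krauthgamer, 2026; He, 2026) and for every fixed arity (Bei and Wu, 2026). He also gives tight non-adaptive bounds and a cubic adaptive lower bound for adjacency queries. Those results measure error against $M^d$, whereas an audit must measure it against $k^d$.

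**Query lower bounds.** Huleihel, Mazumdar and Pal (2021) show that subsampling is optimal for detecting a planted dense subgraph through single-edge queries. Queries that aggregate edges are harder to rule out. For planted $k$-clique in $n$ vertices, the linear-query bounds of Rashtchian et al. (2021) are $\widetilde\Omega(n^2/k^4)$ and $\widetilde O(n^2/k^2)$. We borrow orthogonalized Gaussian measurements from adaptive sensing (Kacham and Woodruff, 2023) and likelihood truncation from Simchowitz, El Alaoui and Recht (2018). Our split into small and large overlaps follows the Franz–Parisi criterion of Bandeira et al. (2022).

**Widths and leverage scores.** Theorem 1 is a statement about the Gelfand widths of a box. Bounding widths through projections and moment inequalities is an established method; see Malykhin (2022). We combine it with a reweighting lemma of Cohen et al. (2015).

## 3 The Call Complexity of Post-Screening

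### 3.1 Audit contract

Let $H$ be an interaction graph on the whole library $[M]$, and let $\mathcal C_d(H)$ be its nonempty cliques of size at most $d$. Assume $d\le k\le M$. The objective is

$$F(B)=\sum_{U\in\mathcal C_d(H)}\theta_U\mathbf 1\{U\subseteq B\},\qquad |\theta_U|\le u_U,$$

where the envelope $u$ is known. A deployment is a set of at most $k$ candidates. Write $\mathrm{OPT}(S)$ for the best value of a deployment inside $S$, and $\mathrm{OPT}=\mathrm{OPT}([M])$. The screening loss of a shortlist $S$ is

$$\mathrm{Loss}(S)=\mathrm{OPT}-\mathrm{OPT}(S).$$

Values of $F$ on subsets of $S$ are free. A **$\Delta$-audit** is an algorithm that, for every such $F$, returns $\widehat C$ with

$$\mathrm{Loss}(S)\le\widehat C\le\mathrm{Loss}(S)+\Delta$$

with probability at least $2/3$. It is **sure** if the left inequality holds on every run. Its cost is its maximum number of calls.

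Our algorithms are non-adaptive and query only cliques. Our lower bounds hold even if a call returns any chosen linear functional of $\theta$ exactly. Throughout, $L=\log(2M)$, and $c,C>0$ denote constants that depend only on $d$.

### 3.2 Sure certificates and optimality of thinning

Call a clique *exterior* if it is not contained in $S$. For a family $\mathcal Q$ of exterior cliques, define

$$\mathsf{Tail}(\mathcal Q)=\max_{|B|\le k}\sum_{\substack{U\subseteq B\text{ exterior}\\U\notin\mathcal Q}}u_U,
\qquad
\mathsf{Thin}(\Delta)=\min\{|\mathcal Q|:\mathsf{Tail}(\mathcal Q)\le\Delta\}.$$

**Theorem 1 (Sure audits on every graph).** *For every $H,u,k,S$ and $\Delta\ge0$, the least cost $q$ of a sure $\Delta$-audit satisfies*

$$\frac{\mathsf{Thin}(4\cdot6^d\Delta)}{CL^d}\;\le\;q\;\le\;2^d\,\mathsf{Thin}(\Delta/2).$$

Group queries, adaptivity and randomness therefore give almost nothing to an auditor who must never be wrong. The lower bound already applies to runs on $F=0$, where the shortlist has lost nothing.

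### 3.3 Randomized audits under bounded bag load

Now take the envelope $u_U=k^{d-|U|}$. It lets every interaction order contribute on the same scale $k^d$, and it allows single effects to be larger than joint effects.

A graph of bag load at most $\eta$ is chordal with clique number at most $\eta$ (Anonymous, 2027, Theorem 3). By a perfect elimination ordering, it has at most $M\eta^{j-1}$ cliques of size $j$. Full recovery therefore costs $O(M\eta^{d-1})$ calls.

**Theorem 2 (Randomized audit complexity).** *Let $2\le d\le k$ and $\max\{k,4d\}\le\eta\le M$. Let $\Delta=\varepsilon k^d$ with $0<\varepsilon\le c$, and put*

$$\Phi=\frac{M\eta^{d-1}}{k^d}\min\{\varepsilon^{-4},\,k\varepsilon^{-2},\,k^d\}.$$

*(a) For every $H$ of bag load at most $\eta$ and every $S$, there is a non-adaptive $\Delta$-audit of cost at most $C\Phi L^5$.*

*(b) If $H$ contains $\lfloor M/\eta\rfloor$ disjoint cliques of size $\eta$, then for every $S$ with $|S|\le M/8$, every $\Delta$-audit costs at least $c\Phi/L^{C}$.*

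Both parts apply to disjoint clusters of size $\eta$ and to the band graph $|i-j|<\eta$. With $\eta=M$ they apply to the complete graph at every budget $k$.

Part (a) uses the following estimator, with $\varepsilon$ reduced by a constant factor.

> **Algorithm 1: Random-pool audit**
>
> 1. Set $m=\min\{k,\lceil\varepsilon^{-2}L^4\rceil\}$ and $p=m/k$.
> 2. Put each candidate in the pool $P$ independently with probability $p$.
> 3. Retain each $j$-clique inside $P$, for $j\le d$, independently with probability $s_j=\min\{1,\,mL/(\varepsilon^2m^j)\}$.
> 4. Recover each retained coefficient by Möbius inversion, using at most $2^d$ calls.
> 5. Compute
> $$\widehat V=\max_{B\subseteq P,\ |B|\le m}\ \sum_{U\subseteq B\text{ retained}}\frac{\theta_U}{p^{|U|}s_{|U|}}.$$
> 6. Return $\widehat V-\mathrm{OPT}(S)+\Delta/2$.

### 3.4 Deployment and the cost of certainty

**Corollary 3 (Deployment and sure certification).** *Under the hypotheses of Theorem 2(b):*

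*(i) Finding and evaluating a deployment of regret at most $\Delta$, with probability $2/3$, requires $c\Phi/L^C$ calls. If the bag load is $\eta$ and $\varepsilon\le k^{-1/2}$, then $C\Phi L^5$ calls suffice.*

*(ii) Every sure $\Delta$-audit requires $cM\eta^{d-1}/L^d$ calls.*

Table 1 shows the three regimes. The middle one disappears for pairwise models.

*Table 1: Worst-case audit cost as a fraction of $M\eta^{d-1}$, up to logarithms, for $\Delta\le ck^d$.*

| Tolerance | Sure | Randomized | Optimal randomized design |
|---|---|---|---|
| $\Delta\le k^{(d+1)/2}$ | $1$ | $1$ | query every clique |
| $k^{(d+1)/2}\le\Delta\le k^{d-1/2}$ | $1$ | $k^{d+1}/\Delta^2$ | sample cliques |
| $\Delta\ge k^{d-1/2}$ | $1$ | $k^{3d}/\Delta^4$ | sample candidates, then cliques |

## 4 Scope

The results count simulator calls, and we report no experiments. Step 5 of Algorithm 1 is an exhaustive search over the surrogate. The logarithmic factors are not optimized, so the bounds say little about very small instances.

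The upper bounds assume that the objective lies in the clique model. The lower bounds also hold for any larger class. Theorem 1 covers all budgets, but the randomized complexity for $k>\eta$ remains open.

## 5 Conclusion

A certificate that can never be wrong must pay for nearly as many calls as clique thinning, on every graph. Accepting a small chance of error can save a factor of almost $k^d$, but in the worst case only once the tolerance exceeds $k^{(d+1)/2}$. When $k\le\eta$, random sampling obtains all of this saving, up to logarithms.

# Appendix

## A Notation and Standard Tools

Set $\theta_U=0$ when $U\notin\mathcal C_d(H)$. Write $x^U=\prod_{i\in U}x_i$, and let $\widetilde F(x)=\sum_U\theta_Ux^U$ be the multilinear extension. The notation $\mathbb E[Y;\mathcal A]$ means $\mathbb E[Y\mathbf 1_{\mathcal A}]$. We use four known results.

- **Reweighting** (Cohen et al., 2015). For a real matrix $A$ with $q$ columns and any $\alpha>0$, there is a diagonal $W$ with entries in $[0,1]$, at most $q/\alpha$ of them different from $1$, such that the orthogonal projector onto the column space of $WA$ has all diagonal entries at most $\alpha$.
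- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ for $r\ge2$.
- **Chebyshev extrapolation.** A univariate polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $6^d$ at $3$.
- **Bernstein's inequality.** Consider a sum of independent centered variables, each bounded by $a$, with total variance at most $v$. Its absolute value exceeds $\sqrt{2vt}+at$ with probability at most $2e^{-t}$.

## B Additional Formal Results

Theorem 2 rests on two lemmas.

**Lemma 4 (A random pool preserves the constrained optimum).** *Let $|\theta_U|\le k^{d-|U|}$ and $\varepsilon\le1/2$. With probability at least $0.95$, the pool of Algorithm 1 satisfies*

$$\Big|\max_{B\subseteq P,\ |B|\le m}\widetilde F(\mathbf 1_B/p)-\mathrm{OPT}\Big|\le C\varepsilon k^d.$$

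**Lemma 5 (Adaptive measurements).** *Let $x\in\mathbb R^N$ be a finitely supported random vector with $\mathbb Ex=0$, $\|x\|_2\le\lambda$ and $\Sigma=\mathbb Exx^\top$. Let $x'$ be an independent copy and $X=\langle x,x'\rangle$. For an event $\mathcal N$ determined by $(x,x')$ and a number $\mathcal E>0$, put*

$$\zeta=2e^{\mathcal E}(1+\lambda^2)^3\Pr(\mathcal N^c),\qquad
\omega=\mathbb E[X^2e^{2|X|};\mathcal N]+\zeta.$$

*Let $W\sim N(0,I_N)$ be independent of $x$. For any algorithm making $q$ adaptive exact linear measurements of $Y$, the total variation distance between its transcripts under $Y=W$ and $Y=W+x$ is at most*

$$2\omega^{1/4}+\frac{q\|\Sigma\|_{\rm op}+\sqrt{6q\omega}}{\mathcal E}.$$

The usual information argument needs the total measured signal energy to be $O(1)$. Lemma 5 tolerates energy of order $\mathcal E$. In our application this gains a factor of about $\min\{k,\varepsilon^{-2}\}$, which is what makes the lower bound tight.

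## C Proofs

### C.1 Proof of Theorem 1

**Upper bound.** Take $\mathcal Q$ with $\mathsf{Tail}(\mathcal Q)\le\Delta/2$. Recover its coefficients from $\theta_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}F(V)$, and set the other exterior coefficients to zero. The resulting model is within $\Delta/2$ of $F$ on every deployment. Return its optimum minus $\mathrm{OPT}(S)$, plus $\Delta/2$.

**Objectives consistent with a run.** Fix a random seed for which the audit, run on $F=0$, returns at most $\Delta$. Let $\mathcal K$ be the set of coefficient vectors that are supported on exterior cliques, obey the envelope, and give answer zero to the $q$ queries of this run.

Every $\theta\in\mathcal K$ produces the same run and has $\mathrm{OPT}(S)=0$. The audit is sure and $\mathcal K=-\mathcal K$, so $|F_\theta|\le\Delta$ on all deployments.

For a deployment $B$, multilinearity gives $|\widetilde F_\theta|\le\Delta$ on $[0,1]^B$, with the other coordinates zero. Given $\sigma\in\{\pm1\}^B$, the line $t\mapsto\frac12\mathbf 1+\frac t3(\sigma-\frac12\mathbf 1)$ stays in this cube for $|t|\le1$ and reaches $\sigma$ at $t=3$. Hence

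$$|\widetilde F_\theta(\sigma)|\le6^d\Delta\qquad(\theta\in\mathcal K).\tag{1}$$

**Choosing the retained family.** Index rows by the exterior cliques, of which there are at most $M^d$. Let $A_{U,t}$ be $u_U$ times the weight of $\theta_U$ in query $t$. Put $r=2+dL$ and $\alpha=e^{-2}r^{-d}$, and apply the reweighting lemma. Write $w_U$ for the weights, $\Pi$ for the projector, and

$$\mathcal Q=\{U:w_U\ne1\}.$$

Then $|\mathcal Q|\le CqL^d$. It remains to show that $\mathsf{Tail}(\mathcal Q)\le4\cdot6^d\Delta$.

**Bounding the tail.** Fix a deployment $B$, and let $\mathcal T$ be its exterior cliques outside $\mathcal Q$. For uniform $\sigma\in\{\pm1\}^B$, define

$$\chi_U=\sigma^U\mathbf 1\{U\in\mathcal T\},\qquad z=\chi-\Pi\chi,\qquad\theta^\sigma_U=u_Uw_Uz_U.$$

Since $(WA)^\top z=0$, we have $\theta^\sigma\in\|z\|_\infty\,\mathcal K$.

Each $(\Pi\chi)_U$ has degree at most $d$ in $\sigma$. Its second moment is at most $\sum_V\Pi_{UV}^2=\Pi_{UU}\le\alpha$. Hypercontractivity gives

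$$\mathbb E\|z\|_\infty\le1+M^{d/r}r^{d/2}\sqrt\alpha\le2.$$

By (1), $\mathbb E\widetilde F_{\theta^\sigma}(\sigma)\le2\cdot6^d\Delta$.

On the other hand, the monomials $\sigma^U$ are orthonormal. For exterior $U\subseteq B$, this gives $\mathbb E[\sigma^Uz_U]=(1-\Pi_{UU})\mathbf 1\{U\in\mathcal T\}$. As $w_U=1$ on $\mathcal T$,

$$\mathbb E\widetilde F_{\theta^\sigma}(\sigma)=\sum_{U\in\mathcal T}u_U(1-\Pi_{UU})\ge\frac12\sum_{U\in\mathcal T}u_U.$$

Comparing the two bounds completes the proof. ∎

### C.2 The Random-Pool Upper Bound

#### C.2.1 Proof of Lemma 4

If $m=k$, the pool is the whole library and there is nothing to prove. Assume $\varepsilon^{-2}L^4\le m<k$.

**A norm that controls the objective.** For $|V|\le d-1$, define $w^V\in[-1,1]^M$ by $w^V_i=\theta_{V\cup\{i\}}/k^{d-1-|V|}$ for $i\notin V$, and $w_i^V=0$ for $i\in V$. Let $\mathcal W_0=\{\pm w^V\}$, a set of at most $2M^d$ vectors. Let $\mathcal W$ be its convex hull, and put $\|y\|_{\mathcal W}=\max_{w\in\mathcal W}\langle w,y\rangle$.

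On the simplex $\{x\ge0:\sum_ix_i\le k\}$,

$$\nabla\widetilde F(x)=k^{d-1}\sum_V\frac{x^V}{k^{|V|}}\,w^V,
\qquad\sum_V\frac{x^V}{k^{|V|}}\le e.$$

Thus, for $x,y$ in this simplex,

$$|\widetilde F(x)-\widetilde F(y)|\le ek^{d-1}\|x-y\|_{\mathcal W}.\tag{2}$$

Write $Z(g)=\sum_i(\mathbf 1\{i\in P\}/p-1)g_i$. If $g$ is fixed and has at most $k$ nonzero entries, Bernstein's inequality gives

$$\Pr\Big(|Z(g)|>2k\|g\|_\infty\big(\sqrt{t/m}+t/m\big)\Big)\le2e^{-t}.\tag{3}$$

**The pool does not lose the optimum.** Let $B^\star$ be optimal. Apply (3), with $t=CL$, to $\mathbf 1_{B^\star}$ and to the restriction to $B^\star$ of each vector in $\mathcal W_0$. With probability at least $0.99$, all these deviations are at most $C\varepsilon k$.

Deleting at most $C\varepsilon m$ elements from $B^\star\cap P$ then leaves a set $B$ with $|B|\le m$ and $\|\mathbf 1_B/p-\mathbf 1_{B^\star}\|_{\mathcal W}\le C\varepsilon k$. By (2), its rescaled value is at least $\mathrm{OPT}-C\varepsilon k^d$.

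**The pool does not inflate the optimum.** Let $\mathcal P=\{y\in[0,1]^M:\sum_i y_i\le k\}$. We claim that, with probability at least $0.99$,

$$\langle w,\mathbf 1_B/p\rangle\le\max_{y\in\mathcal P}\langle w,y\rangle+C\varepsilon k
\quad\text{for all }w\in\mathcal W,\ B\subseteq P,\ |B|\le m.\tag{4}$$

Given $w$, let $\tau$ be the positive part of its $(k+1)$st largest entry, with $\tau=0$ if $k=M$. Then $f=(w-\tau)_+$ has at most $k$ nonzero entries, and

$$\max_{y\in\mathcal P}\langle w,y\rangle=k\tau+\sum_if_i.$$

Put $\gamma_a=2^{-a}$ and $a_*=\lceil\log_2(1/\varepsilon)\rceil\le CL$. We use Maurey's sampling argument. By Hoeffding's inequality, every $w\in\mathcal W$ is within $\gamma_a/2$ in sup norm of an average of $\lceil CL/\gamma_a^2\rceil$ members of $\mathcal W_0$. Round $\tau$ to a multiple of $\gamma_a/2$ as well. This gives a vector $v^a$ with $\|v^a-(w-\tau)\|_\infty\le\gamma_a$, drawn from a fixed family of size at most $\exp(CL^2/\gamma_a^2)$.

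Set $f^0=0$ and $f^a=(v^a-\gamma_a)_+$ for $1\le a\le a_*$. Then

$$(w-\tau-2\gamma_a)_+\le f^a\le f.$$

Because we approximate from below, $f^a-f^{a-1}$ has at most $k$ nonzero entries. Its sup norm is at most $4\gamma_a$, and there are at most $\exp(CL^2/\gamma_a^2)$ possible increments. Apply (3) to each, with $t$ a large multiple of $L^2/\gamma_a^2$. With probability at least $0.99$, simultaneously for all $w$,

$$|Z(f^{a_*})|\le Ck\sum_{a=1}^{a_*}\Big(\frac L{\sqrt m}+\frac{L^2}{\gamma_am}\Big)\le C\varepsilon k.$$

Consequently,

$$\langle w,\mathbf 1_B/p\rangle
\le k(\tau+2\gamma_{a_*})+\frac1p\sum_{i\in P}f_i^{a_*}
\le k\tau+\sum_if_i+C\varepsilon k,$$

which proves (4).

By the minimax theorem, (4) gives for each $B$ a point $y\in\mathcal P$ with $\|\mathbf 1_B/p-y\|_{\mathcal W}\le C\varepsilon k$. By (2), it remains to compare $\widetilde F(y)$ with $\mathrm{OPT}$.

Round the coordinates of $y$ independently to a set $B'$, so that $\mathbb EF(B')=\widetilde F(y)$. Delete $(|B'|-k)_+$ elements. Each deletion changes $F$ by at most $k^{d-1}e^{|B'|/k}$. We have $\mathbb E(|B'|-k)_+^2\le k$ and $\mathbb Ee^{2|B'|/k}\le e^4$. Cauchy–Schwarz gives

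$$\widetilde F(y)\le\mathrm{OPT}+e^2k^{d-1/2}\le\mathrm{OPT}+e^2\varepsilon k^d.\qquad∎$$

#### C.2.2 Proof of Theorem 2(a)

Condition on $P$. Fix $B\subseteq P$ with $|B|\le m$, and an order $j$ with $s_j<1$. The order-$j$ part of the sum in Step 5 is an unbiased estimate of the order-$j$ part of $\widetilde F(\mathbf 1_B/p)$.

It has at most $m^j$ independent terms, and $|\theta_U|/p^j\le k^d/m^j$. Each term is therefore bounded by $\varepsilon^2k^d/(mL)$, and the total variance is at most $\varepsilon^2k^{2d}/(mL)$. Apply Bernstein's inequality with $t=CmL$, and take a union bound over the orders and the at most $(M+1)^m$ sets $B$. With probability at least $0.99$, every estimate has error at most $C\varepsilon k^d$. Lemma 4 then gives $|\widehat V-\mathrm{OPT}|\le C\varepsilon k^d$.

Since $\eta\ge k$, the expected number of retained cliques is at most

$$\sum_{j=1}^dM\eta^{j-1}\min\Big\{1,\frac{mL}{\varepsilon^2k^j}\Big\}
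\le dM\eta^{d-1}\min\Big\{1,\frac{mL}{\varepsilon^2k^d}\Big\}
\le C\Phi L^5.$$

Abort if the count exceeds $100$ times this bound. The total failure probability is below $0.1$. Running the estimator with $\varepsilon/(2C)$ in place of $\varepsilon$ makes its error at most $\Delta/2$. ∎

### C.3 Proof of Lemma 5

**Stopped likelihood ratios.** Fix the algorithm's random seed. By Gram–Schmidt, we may assume that $q\le N$ and that the queries $a_1,\dots,a_q$ are orthonormal. Call a quantity indexed by $t$ *predictable* if the first $t-1$ answers determine it. Each $a_t$ is predictable.

Under the null law $\mathbb P_0$, the answers $\xi_t$ are independent standard Gaussians. Put $h_t(x)=\langle a_t,x\rangle$. The likelihood ratio for signal $x$ is

$$R_t(x)=\exp\sum_{s\le t}\big(h_s(x)\xi_s-h_s(x)^2/2\big).$$

Let $\tau(x)$ be the largest $t\le q$ with $\sum_{s\le t}h_s(x)^2\le\mathcal E$. The event $\{t\le\tau(x)\}$ is predictable, so $\bar R_t(x)=R_{t\wedge\tau(x)}(x)$ is a martingale of mean one.

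Let $\mathbb P_1$ be the transcript law under $Y=W+x$, and let $\bar{\mathbb P}$ have density $\mathbb E_x\bar R_q(x)$. We bound the distance from $\bar{\mathbb P}$ to each of $\mathbb P_0$ and $\mathbb P_1$. Below, $\mathbb E$ averages over independent $x,x'$ and an independent null transcript.

**A positivity identity.** Let $\Pi_t$ project onto the orthogonal complement of $a_1,\dots,a_t$. Define the predictable quantities

$$w_t(x)=R_{t-1}(x)\mathbf 1\{t\le\tau(x)\},\qquad
y_t=h_t(x)h_t(x'),\qquad X_t=\langle x,\Pi_tx'\rangle.$$

Thus $X_0=X$ and $X_{t-1}=X_t+y_t$. Abbreviate

$$[g(y,X)]=\mathbb E\sum_tw_t(x)w_t(x')\,g(y_t,X_t).$$

For integers $a,b\ge0$,

$$[y^aX^b]=\mathbb E_0\sum_t\Big\|\mathbb E_x\,w_t(x)h_t(x)^a(\Pi_tx)^{\otimes b}\Big\|^2\ge0.\tag{5}$$

Put $\sigma=\tau(x)\wedge\tau(x')$ and $\Lambda=R_\sigma(x)R_\sigma(x')$. One step multiplies the product of the two likelihood ratios by $e^{y_t}$ in conditional expectation. For each fixed pair and each continuous $g$, telescoping gives

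$$\mathbb E_0[\Lambda g(X_\sigma)]-g(X)
=\mathbb E_0\sum_tw_t(x)w_t(x')\big(e^{y_t}g(X_t)-g(X_t+y_t)\big).\tag{6}$$

Take $g=\exp$, and note that $X-X_\sigma\le\mathcal E$ by Cauchy–Schwarz. This yields

$$\mathbb E_0[\Lambda e^{X_\sigma}]=e^X,\qquad\mathbb E_0\Lambda\le e^{\mathcal E}.\tag{7}$$

Next let $T_j$ be the degree-$j$ Taylor polynomial of $\exp$ at zero, and let $r_j=\exp-T_j$. By (5) and (6),

$$\phi_j:=\mathbb E[\Lambda T_j(X_\sigma)-T_j(X)]
=\sum_{b\le j,\ a+b>j}\frac{[y^aX^b]}{a!\,b!}\ge0.\tag{8}$$

**Bounding the remainders.** For $j\le3$, we have $|T_j(X_t)|\le(1+\lambda^2)^3$. By (7), pairs outside $\mathcal N$ contribute at most $\zeta$ to $\phi_j$. On $\mathcal N$ we subtract the identity in (7), which gives

$$0\le\phi_j\le\mathbb E[r_j(X);\mathcal N]-\mathbb E[\Lambda r_j(X_\sigma);\mathcal N]+\zeta.\tag{9}$$

For $j=1,3$, we have $0\le r_j(z)\le z^2e^{2|z|}$. Therefore

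$$\mathbb E[\Lambda r_j(X_\sigma);\mathcal N]\le\omega\qquad(j=1,3).\tag{10}$$

Also $r_2\le r_1$ and $|r_2|\le r_1+r_3$. The second inequality follows from

$$r_j(z)=\frac{z^{j+1}}{j!}\int_0^1(1-s)^je^{sz}\,ds$$

and $v/2\le1+v^2/6$, applied with $v=|z|(1-s)$. Hence (9) and (10) give $\phi_2\le3\omega$. Keeping only the terms with $b=2$ in (8),

$$[(e^y-1)X^2]\le6\omega.\tag{11}$$

**Stopping is rare.** The densities $R_q(x)$ and $\bar R_q(x)$ agree unless $\sum_th_t(x)^2>\mathcal E$. Put $\Sigma_t=\mathbb E_x[\bar R_t(x)xx^\top]$. Markov's inequality under the stopped law gives

$$\mathrm{TV}(\mathbb P_1,\bar{\mathbb P})\le\frac1{\mathcal E}\,\mathbb E_0\sum_ta_t^\top\Sigma_{t-1}a_t.\tag{12}$$

Consider the matrix martingale $\Xi_t=\sum_{s\le t}\Pi_s(\Sigma_s-\Sigma_{s-1})\Pi_s$. The increments of $\bar R_t(x)$ and $\bar R_t(x')$ have conditional covariance $w_t(x)w_t(x')(e^{y_t}-1)$. By (11),

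$$\mathbb E_0\|\Xi_q\|_F^2=[(e^y-1)X^2]\le6\omega.$$

Since $\Pi_sa_t=a_t$ for $s<t$, we have $a_t^\top\Sigma_{t-1}a_t=a_t^\top(\Sigma+\Xi_{t-1})a_t$. Since $a_t$ is predictable, we may replace $\Xi_{t-1}$ by $\Xi_q$ in expectation. Finally, $\sum_ta_ta_t^\top$ has Frobenius norm $\sqrt q$. The expectation in (12) is thus at most $q\|\Sigma\|_{\rm op}+\sqrt{6q\omega}$.

**The stopped law is close to the null.** We may assume $\beta=\sqrt\omega\le1/2$, since the lemma is otherwise trivial. We may also assume $\beta>0$, since $\omega=0$ forces $x=0$. The covariance formula above, together with (6) for $g=1$, shows that the density of $\bar{\mathbb P}$ has second moment $\mathbb E\Lambda$.

The function $2r_1(z)-(1-e^z)^2$ vanishes at zero and has derivative $-2(1-e^z)^2$. It is therefore nonnegative for $z\le0$. So for all real $z$,

$$1-e^z\le\sqrt{2r_1(z)}\le\beta+r_1(z)/(2\beta).$$

Set $z=X_\sigma$, multiply by $\Lambda$, and use (7) and (10):

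$$(1-\beta)\,\mathbb E[\Lambda;\mathcal N]\le\mathbb E[e^X;\mathcal N]+\beta/2\le1+\omega+\beta/2\le1+\beta.$$

The middle step uses $\mathbb EX=0$, which gives $\mathbb E[X;\mathcal N]\le\zeta$. Adding $\mathbb E[\Lambda;\mathcal N^c]\le\zeta$ yields $\mathbb E\Lambda\le1+5\beta$. Hence

$$\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le\tfrac12\sqrt{5\beta}\le2\omega^{1/4}.\qquad∎$$

### C.4 Proof of Theorem 2(b)

#### C.4.1 Encoding a Gaussian Tensor as an Objective

Since $|S|\le M/8$, some $J\ge M/(4\eta)$ of the disjoint cliques each have at least $\eta/2$ members outside $S$.

The construction uses positive integers $k_1,\dots,k_d$ with $k_1=k_2=\kappa=\max_ik_i$. It also uses a common multiple $\ell$ of them, with $d\ell\le k$ and $4d\ell\le\eta$. These are chosen in C.4.4. For a large constant $C_1$, put

$$K=\prod_ik_i,\quad b=\Big\lfloor\frac{\eta}{4d\ell}\Big\rfloor,\quad
A=\lceil C_1L\rceil,\quad\lambda^2=A\kappa,\quad N=JKb^d.$$

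Since $b\ge\eta/(8k)$,

$$cKM\eta^{d-1}/k^d\le N\le M^d.\tag{13}$$

In clique $j$, choose disjoint parts $V_{j,1},\dots,V_{j,d}$ outside $S$, each of size $2b\ell$. Label the candidates of $V_{j,i}$ by the signed standard basis vectors of $\mathbb R^{k_i\times b}$, using each label $\ell/k_i$ times.

For a set $B$, let $z_{j,i}(B)$ be $k_i/\ell$ times the sum of the labels in $B\cap V_{j,i}$. Its entries lie in $[-1,1]$. Let $n_j(B)=\sum_i|B\cap V_{j,i}|$.

View $Y\in\mathbb R^N$ as $J$ tensors $Y_j$ of order $d$. Define

$$F_Y(B)=\mu\sum_{j=1}^J\bigg(\frac{\ell^d}{\lambda\sqrt K}\Big\langle Y_j,\bigotimes_iz_{j,i}(B)\Big\rangle-\mathrm{pen}\big(n_j(B)\big)\bigg),$$

where

$$\mu=\frac13\sqrt{\frac\kappa K},\qquad
\mathrm{pen}(n)=\frac{\ell^{d-1}n+\binom nd}{4(d+d^d)}.$$

This objective is supported on cliques and vanishes on subsets of $S$. Its coefficients are affine in $Y$, so one linear measurement of $Y$ answers any call. Note that $\mathrm{pen}(d\ell)\le\ell^d/4$.

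To generate the signal, choose $j\in[J]$ uniformly. Choose independent matrices $v_i\in\{0,\pm1\}^{k_i\times b}$ whose rows independently have one nonzero entry, with uniform position and sign. Let $x$ equal $\lambda K^{-1/2}\bigotimes_iv_i$ in block $j$, and zero elsewhere. Then

$$\mathbb Ex=0,\qquad\|x\|_2=\lambda,\qquad\Sigma=(\lambda^2/N)I.$$

#### C.4.2 An Audit Detects the Signal

Let $\mathcal G$ be the event that, for all $j$ and all $\{0,\pm1\}$-valued $z_1,\dots,z_d$ with support sizes $m_i\ge1$,

$$\Big|\Big\langle W_j,\bigotimes_iz_i\Big\rangle\Big|\le\Big(12L\sum_im_i\prod_im_i\Big)^{1/2}.$$

At most $M^n$ choices have $\sum_im_i=n$, and each fails with probability at most $2M^{-6n}$. Thus $\Pr(\mathcal G)\ge0.99$. We work on $\mathcal G$.

**The penalty dominates the noise.** Fix $B$ and $j$, and write $n=n_j(B)$, $s=n/\ell$ and $t_i=k_is$. Since $\|z_{j,i}\|_1\le t_i$, the vector $z_{j,i}$ is $\min\{1,t_i\}$ times a convex combination of $\{0,\pm1\}$-vectors with support at most $\lceil t_i\rceil$.

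For $t\ge0$, we have $\min\{1,t\}\lceil t\rceil\le2t$ and $\min\{1,t\}\sqrt{\lceil t\rceil}\le\sqrt{2t}$. As $t_1$ is the largest $t_i$,

$$\Big|\Big\langle W_j,\bigotimes_iz_{j,i}\Big\rangle\Big|
\le\sqrt{12dL}\cdot2t_1\prod_{i\ge2}\sqrt{2t_i}
\le C\sqrt{L\kappa K}\,s^{(d+1)/2}.$$

Moreover, $\ell^ds^{(d+1)/2}\le\ell^{d-1}n+n^d\le C\,\mathrm{pen}(n)$. For $C_1$ large enough,

$$\frac{\ell^d}{\lambda\sqrt K}\Big|\Big\langle W_j,\bigotimes_iz_{j,i}\Big\rangle\Big|\le\mathrm{pen}(n).\tag{14}$$

**The envelope holds.** On $\mathcal G$ we have $\|W\|_\infty\le\sqrt A$. For both $Y=W$ and $Y=W+x$, every order-$d$ coefficient has absolute value at most

$$\mu\Big(1+\frac{\sqrt K}{\lambda}\|Y\|_\infty\Big)\le\mu\big(2+\sqrt{K/\kappa}\big)\le1.$$

Singleton coefficients have absolute value at most $k^{d-1}$, and all other coefficients vanish.

**The losses differ.** If $Y=W$, then (14) gives $F_Y\le0$, so $\mathrm{Loss}(S)=0$.

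If $Y=W+x$, choose in each part of the signal's clique the $\ell$ candidates whose labels match $v_i$. This deployment has $z_{j,i}=v_i$. Its value is at least $\mu(\ell^d-2\,\mathrm{pen}(d\ell))\ge\mu\ell^d/2$.

Suppose, then, that

$$\Delta<\frac{\ell^d}6\sqrt{\frac\kappa K}.\tag{15}$$

The test "$\widehat C>\Delta$" is correct under each hypothesis with probability at least $0.99\cdot2/3$. By Lemma 5, an audit of cost $q$ must satisfy

$$0.3\le2\omega^{1/4}+\frac{q\lambda^2/N+\sqrt{6q\omega}}{\mathcal E}.\tag{16}$$

#### C.4.3 The Overlap Estimate

We claim that, for large constants $C_2,C_3$, with $C_2\ge8$ an integer,

$$b\ge C_2A,\quad\kappa\ge C_3A^2,\quad\text{and (15)}\qquad\Longrightarrow\qquad q\ge cN/A^4.\tag{17}$$

For two independent signals, let $O_i=\langle v_i,v_i'\rangle$. Then

$$X=\lambda^2\,\mathbf 1\{j=j'\}\prod_i\frac{O_i}{k_i},\qquad\mathbb EO_i^2=\frac{k_i}b,\qquad
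2|X|\le\frac A\kappa(O_1^2+O_2^2).$$

Take $\mathcal N=\{|O_1|,|O_2|\le\kappa/(4A)\}$ and $\mathcal E=\kappa/(16A)$.

Put $\nu=\kappa/b\le\kappa/(8A)$. The moment generating function of $O_1$ is $\psi(t)=(1+(\cosh t-1)/b)^\kappa$. For $|t|\le1$,

$$\psi(t)\le e^{\nu t^2},\qquad\psi''(t)\le2\nu(1+\nu t^2)e^{\nu t^2}.$$

Chernoff's bound at $t=1$ gives $\Pr(\mathcal N^c)\le4e^{-\kappa/(8A)}$. Since $L\le A\le\kappa\le M$, for large $C_3$ we get

$$\zeta\le8(1+A\kappa)^3e^{-\kappa/(16A)}\le M^{-d}\le1/N.$$

Let $G\sim N(0,2A/\kappa)$, whose variance is at most $1/8$. For $|o|\le\kappa/(4A)$, Chebyshev's inequality gives

$$\mathbb E[e^{Go};|G|\le1]=e^{Ao^2/\kappa}\Pr(|G+2Ao/\kappa|\le1)\ge\tfrac12e^{Ao^2/\kappa}.$$

Because $\nu\operatorname{Var}G=2A/b\le1/4$, it follows that

$$\mathbb E\big[O_1^2e^{AO_1^2/\kappa};\,|O_1|\le\kappa/(4A)\big]\le2\,\mathbb E[\psi''(G);|G|\le1]\le C\nu.$$

Here $C$ is absolute. The same bound holds for $O_2$. By independence,

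$$\omega\le\frac{C\lambda^4}{J}\prod_i\frac1{k_ib}+\frac1N\le\frac{C\lambda^4}N\le\frac{CA^2}{b^2}.$$

Choose $C_2$ so that $2\omega^{1/4}\le0.1$. Since $\lambda^2/\mathcal E=16A^2$, inequality (16) becomes

$$0.2\le CA^2\big(q/N+\sqrt{q/N}\big).$$

This proves (17).

#### C.4.4 Choosing the Parameters

Write $T=\min\{\varepsilon^{-4},k\varepsilon^{-2},k^d\}$, and let $C_4$ be a large constant.

**Case 1: $k\ge C_4A^3$ and $\varepsilon^{-1}\ge C_4A^{d+1}$.** Let $\lfloor y\rfloor_2$ denote the largest power of two not exceeding $y$. Set

$$\ell=\Big\lfloor\frac k{4dC_2A}\Big\rfloor_2,\qquad
\rho=\Big(\frac{\ell^d}{7\Delta}\Big)^2,\qquad
\kappa=\lfloor\min\{\ell,\rho\}\rfloor_2.$$

Then $b\ge C_2A$ because $\eta\ge k$, and $\kappa\ge C_3A^2$ when $C_4$ is large. Choose powers of two $k_3,\dots,k_d\le\kappa$ with product $\lfloor\min\{\kappa^{d-2},\rho/\kappa\}\rfloor_2$. For $d=2$ this is the empty product.

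Every $k_i$ divides $\ell$. Also $K/\kappa\le\rho$, so (15) holds. Finally,

$$K\ge\tfrac12\min\{\kappa^d,\rho\kappa\}\ge c\min\{\ell^d,\rho\ell,\rho^2\}\ge cT/A^{4d}.$$

Combining this with (13) and (17) gives $q\ge c\Phi/L^{4d+4}$.

**Case 2: otherwise.** Now $T\le CA^{4d+4}$. Take all $k_i=1$ and $\ell=\max\{1,\lfloor k/(4d)\rfloor\}$. Then $d\ell\le k$, $4d\ell\le\eta$ and $\ell\ge k/(8d)$. Condition (15) holds whenever $\varepsilon<1/(6(8d)^d)$.

The signal is a single uniformly chosen coordinate with a random sign. With $\mathcal N=\{X=0\}$ and $\mathcal E=1$, we have $\omega=2e(1+A)^3/N$. The hypotheses cannot be distinguished without a call, so $q\ge1$ and $\omega\le q\omega$. Inequality (16) then gives $q\ge cN/A^3$. By (13), $q\ge c\Phi/L^{4d+7}$. ∎

### C.5 Proof of Corollary 3

**(i)** Use the instances of C.4. On $\mathcal G$, every deployment has value at most zero under the null. With the signal present, $\mathrm{OPT}>\Delta$, so every deployment of regret at most $\Delta$ has positive value. Evaluating the returned deployment therefore gives a test satisfying (16), and the lower bound follows as before.

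If $\varepsilon\le k^{-1/2}$, Algorithm 1 has $m=k$ and $P=[M]$. By C.2.2, its sampled objective is uniformly within $\Delta/2$ of $F$ on deployments, with probability at least $0.9$. Its maximizer then has regret at most $\Delta$.

**(ii)** In each of the $J$ cliques of C.4.1, at least half of the $d$-subsets are exterior. For $\varepsilon\le c$, we have $4\cdot6^d\Delta\le\binom kd/4$. Let $\mathcal Q$ have tail at most $4\cdot6^d\Delta$.

Averaging over the $k$-subsets of one such clique shows that at most a quarter of its $d$-subsets are exterior and outside $\mathcal Q$. Hence

$$|\mathcal Q|\ge\frac J4\binom\eta d\ge cM\eta^{d-1}.$$

Theorem 1 completes the proof. ∎
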